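# Haar Wavelets on Arbitrary Graphs: Sharp Approximation Bounds and Near-Minimax Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Haar bases built on hierarchical trees are a localized alternative to the eigenvectors of a graph Laplacian. Their theory assumes that a tree capturing the geometry of the data is already available. We show that suitable trees exist on every finite connected weighted graph, when smoothness is measured by Laplacian energy and error in mean square. First, there is a single Haar basis whose first $O(k)$ elements match the worst-case error of the first $k$ eigenvectors within a factor $O(\log k)$, for all $k$ at once. Second, there are random balanced trees whose expected coefficient decay is governed by the spectral profile of the graph. Decay at the $d$-dimensional rate is possible exactly when a $d$-dimensional Faber–Krahn inequality holds. Third, given $n$ uniformly sampled labels with Gaussian noise of known variance, averaging labels over folders comes within a factor $O(\log n)$ of the minimax risk for a constant fraction of $n$ labels. No constant depends on the graph or its size, and the logarithms cannot be removed. The constructions are existential.

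## 1. Introduction

High dimensional data are often summarized by a graph of pairwise affinities. A function on the data is then considered smooth if its Laplacian energy is small. The Laplacian eigenvectors give the best linear approximation of such functions, but they are typically global and can be hard to fit from few labels.

Gavish, Nadler & Coifman (2010) proposed using the Haar basis of a hierarchical tree instead. For balanced trees, they proved that smoothness with respect to the tree is equivalent to coefficient decay, and they derived a semi-supervised learning (SSL) method. They left open which graphs admit good balanced trees, and how smoothness on the graph relates to smoothness on the tree. They suggested that the answer involves some form of intrinsic dimension.

Behind these questions is a more basic one: how much is lost by replacing a graph with a tree? In SSL the number $N$ of unlabeled points can be arbitrarily large, so the answer should not depend on $N$.

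We determine this loss for the class of functions of bounded Laplacian energy. On every finite connected graph it is at most logarithmic in the number of coefficients or labels, provided that number is increased by a constant factor. The Boolean cube shows that the logarithm is necessary. We also identify the relevant notion of dimension, and obtain two-sided bounds on the minimax risk of SSL on an arbitrary graph.

## 2. Problem Setting and Related Work

Let $X$ be a set of $N\ge2$ points with uniform probability measure $\nu$. Norms and inner products are those of $L^2(\nu)$. Symmetric affinities $W_{xy}\ge0$ define a graph, always assumed connected, and the energy

$$\mathcal E(f)=\langle f,Lf\rangle=\sum_{\{x,y\}}W_{xy}\,(f(x)-f(y))^2 .$$

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $\phi_j$. Put $\lambda_k=\infty$ for $k>N$. Projection on $\phi_1,\dots,\phi_k$ has squared error at most $\mathcal E(f)/\lambda_{k+1}$, and no $k$-dimensional space has a better worst case. This is the basis of Laplacian eigenmaps (Belkin & Niyogi, 2003). Minimizing the energy subject to the labels can instead degenerate as $N\to\infty$ (Nadler et al., 2009).

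In Euclidean cubes, piecewise constant functions approximate first-order Sobolev classes at the optimal rate (Birman & Solomyak, 1967). On graphs, Sharpnack et al. (2013) built Haar bases that are sparse for signals with small cuts, and Gupta et al. (2026) constructed partitions of geometric graphs for wavelet-based sampling. Loukas (2019) and Choi & Wang (2026) studied partitions chosen to preserve low eigenvectors. Kwok et al. (2013) approximated an individual function by a step function with error controlled by $\lambda_k$. Their partition depends on the function, whereas ours must serve all functions and all $k$.

The closest work in technique concerns higher-order Cheeger inequalities (Lee et al., 2014; Louis et al., 2012) and approximation of the spectral profile (Raghavendra et al., 2010). There, Gaussian rounding gives losses that are logarithmic in $k$ or in the inverse size of a set. We combine this idea with duality and matrix discrepancy to produce trees.

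Minimax rates are known for neighborhood graphs (Green et al., 2023), and for fully observed graphs under eigenvalue growth assumptions (Kirichenko & van Zanten, 2018). General sampling theorems such as that of Krieg & Ullrich (2021) choose the sampling density and involve the tail sum $\sum_{j>k}1/\lambda_j$, which can grow with $N$. Our labels are sampled uniformly, and we make no assumption on the spectrum.

## 3. Main Results

Throughout, $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The theorems are proved in the supplementary material.

### 3.1. Trees and Haar Bases

A *tree* splits $X$ recursively into two nonempty parts until only singletons remain. The sets that occur are its *folders*. Each split has a Haar function, which is supported on the parent folder, is constant on each child, and has mean zero and norm one. With the constant function, these form an orthonormal basis.

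We use the same letter for a partition and for the operator that averages over its cells. For $1/N\le\varepsilon\le1$, let $P_\varepsilon$ be the partition into maximal folders of measure at most $\varepsilon$. Then $\|f-P_\varepsilon f\|^2$ is the sum of the squared Haar coefficients of all folders of measure at most $\varepsilon$.

**Definition 3.1** *A tree is* balanced *if every child has between $1/9$ and $8/9$ of the measure of its parent.*

### 3.2. Haar Functions and Laplacian Eigenvectors

**Theorem 1** *Every finite connected weighted graph has a tree, not necessarily balanced, with the following property. Its Haar basis can be listed as $\psi_1=\mathbf 1,\psi_2,\dots,\psi_N$, parents before children, so that for all $k\ge1$ and all $f$,*

$$\sum_{j>Ck}\langle f,\psi_j\rangle^2\;\le\;C\,\frac{\log(k+1)}{\lambda_{k+1}}\;\mathcal E(f). \tag{1}$$

The first $m$ functions in this list span the functions that are constant on the cells of a partition into $m$ folders. Thus one nested sequence of partitions competes with the optimal subspaces of every dimension. The proof works for any strictly positive probability measure $\nu$, so it also covers the degree-normalized Laplacian.

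### 3.3. Balanced Trees and Intrinsic Dimension

A balanced tree cannot isolate a very small set near its root. Its performance is therefore limited by smooth functions of small support.

**Definition 3.2** *For $\delta>0$, let*

$$T(\delta)=\max\Big\{\frac{\|g\|^2}{\mathcal E(g)}:\ g\ne0,\ \nu(\operatorname{supp}g)\le\min(\delta,\tfrac12)\Big\},$$

*with $T(\delta)=0$ if there is no such $g$.*

Up to constants, $T$ is the reciprocal of the spectral profile (Goel et al., 2006). The next theorem shows that it is essentially the only obstruction.

**Theorem 2** *Every finite connected weighted graph has a random balanced tree such that, for each $f$ and each $\varepsilon\in[1/N,1]$,*

$$\mathbb E\,\|f-P_\varepsilon f\|^2\le C\log(2/\varepsilon)\;T(128\varepsilon)\;\mathcal E(f). \tag{2}$$

*Conversely, for each $\varepsilon\in[1/N,1)$ there is an $f$ with $\mathcal E(f)=1$ such that $\|f-P_\varepsilon f\|^2\ge\frac12T(\varepsilon/18)$ for every balanced tree.*

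For power-law profiles the logarithm disappears.

**Theorem 3** *Fix $d>0$. For a finite connected weighted graph, the following are equivalent, with the best constants $A$ and $A'$ comparable up to factors depending only on $d$.*

*(i) The Faber–Krahn inequality $T(\delta)\le A\delta^{2/d}$ holds for $0<\delta\le1$.*

*(ii) Some random balanced tree satisfies $\mathbb E\|f-P_\varepsilon f\|^2\le A'\varepsilon^{2/d}\,\mathcal E(f)$ for all $f$ and all $\varepsilon\in[1/N,1]$.*

No volume doubling, degree bound or local Poincaré inequality is required.

## 4. Semi-Supervised Learning

We observe $y_i=f(s_i)+\sigma\xi_i$ for $i=1,\dots,n$. The $s_i$ are uniform on $X$, the $\xi_i$ are standard Gaussian, and all are independent. The graph and $\sigma\ge0$ are known. Define

$$R(\hat f)=\sup_{\mathcal E(f)\le1}\mathbb E\|\hat f-f\|^2,\qquad R^*(n)=\inf_{\hat f}R(\hat f),$$

where the infimum is over all estimators.

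Our estimator is a variant of that of Gavish et al. (2010). It averages labels within folders, instead of estimating each coefficient separately.

**Definition 4.1** *Let $n\ge2$, and take two disjoint groups of $\lfloor n/2\rfloor$ labels.*

1. *Draw a tree from Theorem 2. Let $\tilde f(x)$ be the mean of the first-group labels in the smallest folder that contains $x$ and at least one such label.*
2. *Let $k$ be the least positive integer with $\sigma^2k/n\ge1/\lambda_{k+1}$. If $k>n$, output $\hat f=\tilde f$.*
3. *Otherwise, take the partition given by the first $Ck$ functions of Theorem 1. Let $\hat f(x)$ be the mean of the second-group labels in the cell of $x$, or $\tilde f(x)$ if there are none.*

Averaging $\hat f$ over several draws of the tree cannot increase its risk. For $m>0$, put

$$\Theta(m)=\sup_{\delta>0}\,4^{-m\delta}\,T(\delta)\;+\;\max_{1\le k\le N}\min\Big\{\frac{\sigma^2k}{m},\frac1{\lambda_k}\Big\}.$$

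The first term measures smooth bumps that the labels may miss. The second measures the effect of noise.

**Theorem 4** *For every finite connected weighted graph, every $n\ge2$ and every $\sigma\ge0$, the estimator of Definition 4.1 satisfies*

$$c\,\Theta(n)\le R^*(n)\le R(\hat f)\le C\log n\cdot\Theta(n/C).$$

*In particular, $R(\hat f)\lesssim\log n\cdot R^*(\lfloor n/C\rfloor)$ for $n\ge C$.*

## 5. Examples

### 5.1. The Boolean cube: the logarithms are necessary

Let $X=\{\pm1\}^d$ with $d$ large. Normalize the edge weights so that Walsh functions of degree $j$ have eigenvalue $j$. Each coordinate function then has energy one. Fix $\theta>0$ so that at most $e^{d/32}$ Walsh functions have degree at most $\theta d$.

**Theorems 1 and 2.** By the subgaussian bound, the mean vector of a set $S$ has squared length at most $2\log(1/\nu(S))$. Hence any partition $P$ with at most $e^{d/16}$ cells satisfies

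$$\frac1d\sum_{i=1}^d\|x_i-Px_i\|^2\ge\frac78 .$$

For $k=\lceil e^{d/32}\rceil$ we have $1/\lambda_{k+1}\lesssim1/\log k$, so (1) is sharp. The logarithmic Sobolev inequality gives $T(\delta)\le2/\log(1/\delta)$ for $\delta\le1/2$. In a balanced tree, $P_\varepsilon$ has at most $9/\varepsilon$ cells, so (2) is sharp at $\varepsilon=e^{-d/32}$.

**Theorem 4.** Let $\sigma=0$ and $n=\lfloor e^{d/16}\rfloor$. Consider any estimator that outputs convex combinations of labels, with weights independent of the label values. With probability at least $1/2$, a uniform $x$ has $x\cdot s_i\le d/2$ for all $i$. It is then at distance at least $\sqrt d/2$ from the convex hull of the sample. So some coordinate function has risk at least $1/8$.

In contrast, given $m=\lfloor n/C\rfloor$ labels, subtract $y_1$ and use the other labels to estimate empirically the Walsh coefficients of degree at most $\theta d$. This gives

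$$R^*(m)\le\frac1{\theta d}+\frac{2e^{d/32}}{m-1}\lesssim\frac1{\log n}.$$

No such averaging estimator can therefore avoid the factor $\log n$.

### 5.2. A hub: balanced trees must be random

Take $K$ cliques with $M$ points each. Join one extra point, the hub, to one point of each clique by an edge of weight one. Put $\varepsilon=1/(300K)$ and let $M$ be large.

A function supported on measure $128\varepsilon$ vanishes somewhere in every clique. If the clique weights are large enough, it follows that $T(128\varepsilon)\le2/(NK)$.

In any fixed balanced tree, the hub shares its cell of $P_\varepsilon$ with a point of some clique. The indicator of that clique has energy one and squared error at least $1/(2N)$. A deterministic balanced tree thus loses a factor of order $1/\varepsilon$ in place of the logarithm in (2).

## 6. Summary and Discussion

For functions of bounded Laplacian energy, the assumption that trees capture the geometry of the data holds on every graph, up to a sharp logarithmic loss. A single tree suffices for approximation, while balance requires randomness.

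We prove that graph smoothness implies coefficient decay, and not the reverse implication for individual functions. We do not treat smoothness of order greater than one. Our folders need not be connected. Finally, Theorem 1 uses the solution of the Kadison–Singer problem, and we give no efficient algorithm for constructing the trees.

## A. Supplementary Material

We first construct random partitions at a single scale, and then assemble them into trees. Write $f_S$ for the mean of $f$ on $S$, and put

$$V_S(f)=\sum_{x\in S}\nu(x)(f(x)-f_S)^2 .$$

Quadratic forms are extended to vector-valued functions $F=(f_1,\dots,f_p)$ by summing over coordinates. Applying Definition 3.2 to the positive and negative parts of $f$ minus a median gives

$$V_X(f)\le T(1/2)\,\mathcal E(f). \tag{3}$$

**Lemma 1** *Let $q,q_1,\dots,q_m$ be quadratic forms on a finite-dimensional space. Suppose that for every finite tuple $F$ of vectors, some $i$ has $q_i(F)\le q(F)$. Then some convex combination of the $q_i$ is at most $q$.*

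**Proof:** Every positive semidefinite matrix has the form $M=\sum_jf_jf_j^*$. Apply the minimax theorem to $\sum_ip_i\operatorname{tr}((q_i-q)M)$, where $p$ ranges over probability vectors and $M$ over such matrices of trace one. □

Given $F$, write $|x-y|$ for the Euclidean distance between $F(x)$ and $F(y)$. Let $B(x,s)$ denote closed balls in this pseudometric. The next lemma uses square roots of shifted Gaussian densities, as in Barak et al. (2008).

**Lemma 2** *Let $r:X\to[0,\infty)$ be 1-Lipschitz for this pseudometric, and let $\gamma\ge1$. For $s\in2^{\mathbb Z}$, put $\eta_s=(\min\{r-s,\,4s-r\})_+$. There are random functions $g_s\ge0$ with*

$$\mathbb E\,g_s(x)g_s(y)=\eta_s(x)\eta_s(y)\,e^{-\gamma|x-y|^2/s^2},$$

$$\sum_s\mathbb E\|g_s\|^2\ge\frac{\|r\|^2}{36},\qquad \sum_s\mathbb E\,\mathcal E(g_s)\le22\gamma\,\mathcal E(F).$$

**Proof:** Let $Z$ be a standard Gaussian vector and $\beta=\sqrt{2\gamma}/s$. The function

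$$g_s(x)=\eta_s(x)\exp\big(\beta\,Z\cdot F(x)-\beta^2\,F(x)\cdot F(x)\big)$$

has the stated second moments. If $3s/2\le r(x)<3s$, then $\eta_s(x)\ge r(x)/6$, which gives the first bound.

Each $\eta_s$ is 1-Lipschitz and at most $3s/2$. Therefore

$$\mathbb E(g_s(x)-g_s(y))^2=(\eta_s(x)-\eta_s(y))^2+2\eta_s(x)\eta_s(y)\big(1-e^{-\gamma|x-y|^2/s^2}\big)\le\tfrac{11}2\gamma|x-y|^2 .$$

At each point at most two of the $\eta_s$ are nonzero. So at most four values of $s$ contribute to any edge. □

We also use a greedy rule from facility location (Mettu & Plaxton, 2003; Bădoiu et al., 2005). Visit the points in increasing order of $r$. Make $x$ a center unless an existing center lies within distance $4r(x)$. Let $Q$ be the Voronoi partition of the centers. Then

$$\|F-QF\|^2\le16\|r\|^2. \tag{4}$$

For every center $o$:

- The cell of $o$ contains $B(o,r(o))$, because distinct centers satisfy $|o-o'|>4\max\{r(o),r(o')\}$.
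- We have $r\ge\frac34r(o)$ on this ball. Otherwise some point of the ball was visited before $o$, and its center would have excluded $o$.

**Lemma 3** *For $1\le k<N$, there is a random partition $Q$ with at most $1080k$ cells such that*

$$\mathbb E\|f-Qf\|^2\le t_k\,\mathcal E(f)\quad\text{for all }f,\qquad t_k=\frac{C\log(k+1)}{\lambda_{k+1}} .$$

*We choose $C$ so that also $t_k\lambda_{k+1}\ge1$.*

**Proof:** By Lemma 1, it suffices to find a partition for one given $F$. Put $K=540k$. If $F$ takes at most $K$ values, use its level sets. Otherwise, for $z>0$ define

$$r(x)=\sup\{s\ge0:\ s^2\nu(B(x,s))\le z\}.$$

This function is 1-Lipschitz, depends continuously on $z$, and satisfies $r(x)^2\nu(B(x,r(x)))\ge z$. The ratio $\|r\|^2/z$ tends to the number of values of $F$ as $z\to0$, and to $1$ as $z\to\infty$. Choose $z$ with $\|r\|^2=Kz$.

The disjoint balls $B(o,r(o))$ each contribute at least $9z/16$ to $\|r\|^2$. So the greedy rule produces at most $2K$ cells.

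Apply Lemma 2 with $\gamma=\log K$, and let $G(x,y)=\sum_s\mathbb E\,g_s(x)g_s(y)$. Fix $x$ and one of the at most two scales with $\eta_s(x)>0$, so that $s<r(x)$. Inside $B(x,s)$, use $\eta_s(x)\eta_s(y)\le\frac94s^2$. Outside it, use $\eta_s(x)\eta_s(y)\le\frac32r(y)^2$ and the Gaussian factor. This gives

$$\sum_y\nu(y)G(x,y)\le2\Big(\frac94z+\frac{3\|r\|^2}{2K}\Big)=\frac{15}2z .$$

By the Schur test, $G$ has norm at most $15z/2$ on $L^2(\nu)$. Hence

$$\sum_s\sum_{j\le k}\mathbb E\langle g_s,\phi_j\rangle^2\le\frac{15}2zk=\frac{\|r\|^2}{72}.$$

At least $\|r\|^2/72$ of $\sum_s\mathbb E\|g_s\|^2$ therefore lies on the remaining eigenvectors. Thus $\lambda_{k+1}\|r\|^2/72\le22\log K\cdot\mathcal E(F)$, and (4) finishes the proof. □

For $0<\varepsilon\le1$, let $t(\varepsilon)$ be the least number for which some random partition, with all cells of measure at least $\varepsilon$, satisfies $\mathbb E\|f-Qf\|^2\le t(\varepsilon)\mathcal E(f)$ for all $f$. The function $t$ is nondecreasing.

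**Lemma 4** $t(\varepsilon)\lesssim\log(2/\varepsilon)\,T(8\varepsilon)$.

**Proof:** For $\varepsilon>1/16$, use one cell and (3). Assume $\varepsilon\le1/16$.

Let $g\ge0$ and $\delta\le1/2$, and put $u=\|g\|_1/\delta$. Then $\nu\{g>u\}\le\delta$ and $g^2\le(g-u)_+^2+2ug$. This gives the Nash inequality

$$\|g\|^2\le T(\delta)\,\mathcal E(g)+\frac2\delta\|g\|_1^2. \tag{5}$$

Given $F$, let $r(x)$ be the least radius with $\nu(B(x,r(x)))\ge\varepsilon$. It is 1-Lipschitz, and the greedy rule gives cells of measure at least $\varepsilon$.

Apply Lemma 2 with $\gamma=\log(1/\varepsilon)$. If $\eta_s(x)>0$, then $\nu(B(x,s))<\varepsilon$. Consequently,

$$\mathbb E\|g_s\|_1^2\le\sum_x\nu(x)\eta_s(x)^2\sum_y\nu(y)e^{-\gamma|x-y|^2/s^2}\le2\varepsilon\,\mathbb E\|g_s\|^2 .$$

With $\delta=8\varepsilon$, inequality (5) yields $\mathbb E\|g_s\|^2\le2T(8\varepsilon)\,\mathbb E\,\mathcal E(g_s)$. Summing over $s$ gives $\|r\|^2\lesssim\gamma\,T(8\varepsilon)\mathcal E(F)$. Now apply (4) and Lemma 1. □

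Theorem 1 requires removing the randomness from Lemma 3. The first step uses the barrier method of Batson et al. (2012), with matrix summands as in de Carli Silva et al. (2016) and a dimension-free upper potential as in Chkifa et al. (2026). We prove the version we need.

**Lemma 5** *Let $m$ be a positive integer. Consider finitely many positive semidefinite matrices $A_i$, vectors $b_i\in\mathbb R^q$ with $1\le q\le m$, and numbers $p_i\ge0$. Suppose that*

$$0\ne J=\sum p_iA_i\preceq I,\qquad\operatorname{tr}J\le m,\qquad\sum p_ib_ib_i^*\succeq I .$$

*Then there are $w_i\ge0$, at most $8m$ of them nonzero, with $\sum w_iA_i\preceq9I$ and $\sum w_ib_ib_i^*\succeq I$.*

**Proof:** After a linear change of the $b_i$, assume $\sum p_ib_ib_i^*=I$. We maintain positive definite matrices $U,D$ with $\operatorname{tr}(JU^{-1})\le1$ and $\operatorname{tr}D^{-1}\le1$. Both start as $mI$.

Put $U_1=U+J$ and $D_1=D-I/4$. Since $D\succeq I$, we have $D_1\succeq\frac34D$. Define

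$$\Delta_U=\operatorname{tr}\big(J(U^{-1}-U_1^{-1})\big)\ge\operatorname{tr}(JU_1^{-1}JU_1^{-1}),\qquad \Delta_D=\operatorname{tr}(D_1^{-1}-D^{-1})\le\tfrac14\operatorname{tr}D_1^{-2},$$

$$u_i=\frac{\operatorname{tr}(A_iU_1^{-1}JU_1^{-1})}{\Delta_U}+\operatorname{tr}(A_iU_1^{-1}),\qquad l_i=\frac{b_i^*D_1^{-2}b_i}{\Delta_D}-b_i^*D_1^{-1}b_i .$$

Then $\sum p_iu_i\le2$ and $\sum p_il_i\ge4-\frac43$. So some $i$ has $l_i>u_i\ge0$. Put $w=1/l_i$, and replace $U$ by $U_1-wA_i$ and $D$ by $D_1+wb_ib_i^*$.

By the Sherman–Morrison formula, $\operatorname{tr}D^{-1}$ is unchanged. The matrix $Y=wU_1^{-1/2}A_iU_1^{-1/2}$ has trace less than one, so the new $U$ is positive definite. The bound $(I-Y)^{-1}\preceq I+Y/(1-\operatorname{tr}Y)$, together with $1/w>u_i$, shows that $\operatorname{tr}(JU^{-1})$ does not increase.

After $8m$ steps, positivity of $U$ and $D$ gives $\sum w_iA_i\preceq mI+8mJ$ and $\sum w_ib_ib_i^*\succeq mI$. Divide the weights by $m$. □

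The second step uses Theorem 1.4 of Marcus et al. (2015), in the following form.

> If $v_i$ are independent, finitely supported random vectors with $\sum\mathbb E\,v_iv_i^*\preceq I$ and $\mathbb E\|v_i\|^2\le1$, then some outcome has $\sum v_iv_i^*\preceq4I$.

Their statement assumes that the sum of expectations equals $I$. This can be arranged by adding deterministic vectors of norm at most one.

**Lemma 6** *Let $1\le k<N$, and let $P$ be a partition with $\|f-Pf\|^2\le a\,\mathcal E(f)$ for all $f$. Its cells can be merged into a partition $P'$ with at most $Ck$ cells such that*

$$\|f-P'f\|^2\le(18a+1760\,t_k)\,\mathcal E(f)\quad\text{for all }f .$$

**Proof:** Write $t=t_k$.

*Step 1: select $O(k)$ sets.* Let $p_S$ be the probability that $S$ is a cell of the partition $Q$ in Lemma 3, and put $e_S=\mathbf 1_S/\sqrt{\nu(S)}$. Then

$$\sum p_S\le1080k,\qquad\sum p_Se_Se_S^*=\mathbb EQ\preceq I,\qquad\sum p_SV_S\le t\,\mathcal E .$$

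Let $H_0$ be spanned by the eigenvectors with eigenvalue at most $1/(2t)$. Its dimension is at most $k$. For $h\in H_0$ we have $\langle h,\mathbb EQh\rangle\ge\|h\|^2-t\mathcal E(h)\ge\|h\|^2/2$.

Let $H_1=\operatorname{span}(\phi_2,\dots,\phi_k)$, with squared norm $t\mathcal E$. Apply Lemma 5 with $m=1081k$, taking $A_S=e_Se_S^*\oplus V_S|_{H_1}$ and taking $b_S$ to be the projection of $\sqrt2\,e_S$ on $H_0$. We obtain a family $\mathcal S$ of at most $8m$ sets, with weights satisfying

- $\sum w_S\langle h,e_S\rangle^2\le9\|h\|^2$ for all $h$;
- $\sum w_S\langle h,e_S\rangle^2\ge\|h\|^2/2$ for $h\in H_0$;
- $\sum w_SV_S(f)\le9t\,\mathcal E(f)$ for $f\in H_1$.

The component of any $h$ orthogonal to $H_0$ has squared norm at most $2t\mathcal E(h)$. The first two properties therefore imply

$$\|h\|^2\le4\sum w_S\langle h,e_S\rangle^2+74\,t\,\mathcal E(h)\quad\text{for all }h. \tag{6}$$

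*Step 2: assign points to these sets.* The sets in $\mathcal S$ need not cover $X$. Let $F$ have coordinates in $H_1$, and let $h(x)$ be the distance from $F(x)$ to $\{F_S:S\in\mathcal S\}$. Then $\mathcal E(h)\le\mathcal E(F)$, and Cauchy–Schwarz gives $\langle h,e_S\rangle^2\le V_S(F)$ for $S\in\mathcal S$. By (6) and the third property, $\|h\|^2\le110\,t\,\mathcal E(F)$.

Lemma 1 now gives a random assignment $x\mapsto S(x)\in\mathcal S$ with

$$\sum_x\nu(x)\,\mathbb E\big(f(x)-f_{S(x)}\big)^2\le110\,t\,\mathcal E(f)\qquad(f\in H_1).$$

*Step 3: round.* Independently for each cell $B\in P$, draw $x\in B$ according to $\nu$, and draw $S(B)$ from the law of $S(x)$. Define a random functional on $H_1$ by

$$v_B(f)=\sqrt{\nu(B)}\,\big(f_B-f_{S(B)}\big).$$

Then $\sum_B\mathbb E\,v_B(f)^2\le a'\mathcal E(f)$, where $a'=2a+220t$.

Now give $H_1$ the squared norm $a'\mathcal E$. Then $\sum_B\mathbb E\,v_Bv_B^*\preceq I$, so at most $k$ cells have $\mathbb E\|v_B\|^2>1$. Leave these cells unmerged. For the others, the theorem of Marcus et al. gives an outcome with $\sum v_B(f)^2\le4a'\mathcal E(f)$ on all of $H_1$. Merge those that receive the same set $S(B)$.

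The resulting partition $P'$ has at most $8m+k$ cells, and

$$\|f-P'f\|^2\le(a+4a')\,\mathcal E(f)=(9a+880t)\,\mathcal E(f)\qquad(f\in H_1).$$

A general $f$ is a constant plus $f_1+f_2$, where $f_1\in H_1$, $\|f_2\|^2\le t\mathcal E(f_2)$, and $\mathcal E(f)=\mathcal E(f_1)+\mathcal E(f_2)$. The triangle inequality gives the claim. □

**Proof of Theorem 1:** Let $\bar t_k=\min_{j\le k}t_j$. Group the indices $k<N$ by the interval $(36^{m-1},36^m]$ that contains $\bar t_k$, and select the smallest index in each group. A selected index satisfies $\bar t_k=t_k$.

Start with the partition into singletons, for which $a=0$. Apply Lemma 6 at the selected indices in decreasing order. The corresponding values of $m$ strictly increase. So after treating the group with value $m$, the error constant is at most

$$1760\sum_{i\ge0}18^i\,36^{m-i}=3520\cdot36^m .$$

We obtain nested partitions. For each $k<N$, one of them has at most $Ck$ cells and error constant $\lesssim t_k$. Complete this sequence to a binary tree, and list the splits so that the partitions appear from coarse to fine. This proves (1), since the case $k\ge N$ is trivial. □

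**Proof of Theorem 2:** We construct a random balanced tree satisfying

$$\mathbb E\|f-P_\varepsilon f\|^2\le24\,t(16\varepsilon)\,\mathcal E(f)\qquad(1/N\le\varepsilon\le1/16). \tag{7}$$

Then (2) follows from Lemma 4, and from (3) when $\varepsilon>1/16$.

*Scales.* Consider the grid of numbers $u=4^i/N\le1/2$ with $i\ge1$. Group them by the interval $(6^{m-1},6^m]$ that contains $t(2u)$, and select the largest in each group. Call the selected numbers $\varepsilon_1<\varepsilon_2<\cdots$, with group values $m_1<m_2<\cdots$. Put $\varepsilon_0=1/N$.

*Nested partitions.* We build random nested partitions $P^j$ whose cells have measure in $[\varepsilon_j/2,2\varepsilon_j]$. Let $P^0$ consist of singletons. Given $P^{j-1}$, draw a partition $Q$ that attains $t(2\varepsilon_j)$.

For $B\in P^{j-1}$ and $S\in Q$, put $z_{BS}=\nu(B\cap S)/\nu(B)$. This matrix has row sums $1$ and column sums at least the integer $\varepsilon_j/\varepsilon_{j-1}$. By integrality of bipartite flows, it is an average of 0–1 matrices with the same two properties. So we can assign each $B$ to a random $S(B)$, with marginals $z_{BS}$, such that every $S$ always receives measure at least $\varepsilon_j/2$.

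Among the cells assigned to a given $S$, form groups greedily, closing a group once it reaches measure $\varepsilon_j/2$. Add any remainder to the last group. Each cell has measure at most $\varepsilon_j/2$, so the groups have the required sizes. They form $P^j$.

Let $E_j=\mathbb E\|f-P^jf\|^2$. The function equal to $f_{S(B)}$ on each $B$ is constant on the cells of $P^j$. Hence

$$E_j\le E_{j-1}+\mathbb E\|P^{j-1}f-Qf\|^2\le3E_{j-1}+2\,t(2\varepsilon_j)\,\mathcal E(f).$$

Since $E_0=0$, induction gives $E_j\le4\cdot6^{m_j}\mathcal E(f)$.

*The tree.* Each cell of $P^j$ is a union of cells of $P^{j-1}$ whose measures differ by a factor of at most four. Split this collection recursively into two parts whose cardinalities differ by at most one. Treat $X$ and the last partition in the same way. Sibling measures then differ by a factor of at most eight, so the tree is balanced.

Given $\varepsilon\in[1/N,1/16]$, choose a grid point $u\in[2\varepsilon,8\varepsilon)$. Let $\varepsilon_j\ge u$ be the selected point of its group. Then $P_\varepsilon$ refines $P^j$, and $6^{m_j}\le6\,t(16\varepsilon)$. This proves (7).

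*The converse.* In a balanced tree with $\varepsilon<1$, all cells of $P_\varepsilon$ have measure greater than $\varepsilon/9$. If $\nu(\operatorname{supp}g)\le\varepsilon/18$, Cauchy–Schwarz gives $\|P_\varepsilon g\|^2\le\|g\|^2/2$. Take $g$ extremal in Definition 3.2. If there is no such $g$, the claim is trivial. □

**Proof of Theorem 3:** Assume (ii). For $1/N\le\delta<1/18$, the converse in Theorem 2 gives $T(\delta)\le2A'(18\delta)^{2/d}$. A function supported on measure at most $1/2$ satisfies $\|g\|^2\le2V_X(g)$. So (ii) at $\varepsilon=1$ gives $T\le2A'$ everywhere, which covers larger $\delta$.

Assume (i). By (3) and (7), it suffices to bound $t(\varepsilon)$ for $\varepsilon\le1/32$. We use Nash's heat kernel argument (see Coulhon, 1996).

Let $p_\tau(x,\cdot)$ be the density of $e^{-\tau L}$ with respect to $\nu$, and put $u(\tau)=\|p_\tau(x,\cdot)\|^2$. While $u\ge8$, inequality (5) with $\delta=4/u$ gives

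$$u'=-2\,\mathcal E(p_\tau(x,\cdot))\le-\frac{u^{1+2/d}}{A\,4^{2/d}} .$$

Thus $u(\tau)\le1/(4\varepsilon)$ at time $\tau=\frac d2A(16\varepsilon)^{2/d}$. By Cauchy–Schwarz, $p_\tau(x,\cdot)$ then gives probability at most $1/2$ to any set of measure at most $\varepsilon$.

Take $F$ and $r$ as in the proof of Lemma 4. The set $\{y:|x-y|<r(x)\}$ has measure less than $\varepsilon$, so

$$\tfrac12\|r\|^2\le\sum_{x,y}\nu(x)\nu(y)\,p_\tau(x,y)\,|x-y|^2=2\langle F,(I-e^{-\tau L})F\rangle\le2\tau\,\mathcal E(F).$$

By (4) and Lemma 1, $t(\varepsilon)\le64\tau$. □

**Proof of Theorem 4:**

*Lower bound.* Let $\mathcal E(g)=1$ and $\nu(\operatorname{supp}g)\le\min(\delta,1/2)$. With probability at least $4^{-n\delta}$, no sample falls in the support of $g$. On that event, $g$ and $-g$ produce the same data. Hence $R^*(n)\ge4^{-n\delta}T(\delta)$.

For $\sigma>0$, consider the functions $b\sum_{j\le k}\pm\phi_j$ with $b^2=\min\{\sigma^2/n,\,1/(k\lambda_k)\}$. They have energy at most one. Changing one sign changes the law of the data by Kullback–Leibler divergence $2nb^2/\sigma^2\le2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that, for some sign pattern, any estimator misidentifies a constant fraction of the signs in expectation. So $R^*(n)\ge ckb^2$. Together, the two bounds give $R^*(n)\ge c\,\Theta(n)$.

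*The tree estimate.* Put $n'=\lfloor n/2\rfloor$ and let $\mathcal E(f)\le1$. Let $R_0$ be the expected squared error of $\tilde f$ with noiseless labels.

Fix the tree and a split $S=S_1\cup S_2$. Points of $S_1$ use the folder $S$ exactly when $S_1$ has no label and $S_2$ has at least one. This has probability at most $\min\{e^{-n'\nu(S)/9},\,n'\nu(S)\}$. Given this event, the labeled points of $S$ are uniform on $S_2$. By Jensen's inequality, the conditional error on $S_1$ is at most

$$\frac1{\nu(S_2)}\sum_{x\in S_1,\,y\in S_2}\nu(x)\nu(y)(f(x)-f(y))^2\le9\,V_S(f).$$

By balance, each point lies in at most six folders with measure in $(\varepsilon/2,\varepsilon]$. Each such folder lies in a cell of $P_\varepsilon$, so their values $V_S(f)$ sum to at most $6\|f-P_\varepsilon f\|^2$. Summing over dyadic $\varepsilon\le1$ and using (2),

$$R_0\lesssim\sum_\varepsilon\min\{e^{-n'\varepsilon/18},\,n'\varepsilon\}\,\log(2/\varepsilon)\,T(128\varepsilon).$$

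For $C$ large enough, the definition of $\Theta$ gives $T(128\varepsilon)\le e^{n'\varepsilon/36}\,\Theta(n/C)$. The remaining weights decay at least geometrically as $n'\varepsilon$ moves away from $1$. Hence

$$R_0\lesssim\log n\cdot\Theta(n/C).$$

Noise adds at most $\sigma^2$ to the mean squared error of $\tilde f$ at each point.

*The final estimate.* If $k>n$, minimality of $k$ gives $\sigma^2<1/\lambda_{n+1}$. Then $\sigma^2\le\Theta(n)$, and we are done.

Otherwise, let $P$ be the partition in step 3. Suppose a cell $S$ receives $j\ge1$ second-group labels. Its expected error is $V_S(f)+(V_S(f)+\sigma^2\nu(S))/j$. Since $j$ is binomial,

$$\mathbb E\big[\mathbf 1_{j\ge1}/j\big]\le\frac2{n'\nu(S)},\qquad\Pr[j=0]\le\frac1{n'\nu(S)} .$$

The two groups of labels are independent. Summing over the at most $Ck$ cells and using (1),

$$\mathbb E\|\hat f-f\|^2\le R_0+2\|f-Pf\|^2+\frac{3C\sigma^2k}{n'}\lesssim R_0+\log n\cdot\frac{\sigma^2k}n .$$

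Finally, minimality of $k$ gives $\sigma^2k/n\le2\min\{\sigma^2k/n,\,1/\lambda_k\}\le2\,\Theta(n)$. Since $\Theta$ is nonincreasing, both upper bounds follow. □
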